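# One Extra Feature for Safe Multi-view Spectral Contrastive Learning: Lower Bound and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep safe incomplete multi-view clustering (Tang & Liu, 2022) learns features with a spectral contrastive loss, and its risk guarantee has a slack of order $n^{-1/2}$ for $n$ complete samples. We determine how far this slack can be reduced for the feature loss. The learner must be no worse than every member of a class of $M$ bounded encoders of dimension $D$, and may output $D+r$ features. Let $M\ge D\ge2$ and $\varepsilon=(\log M)/n\le1$. For a fixed number of views, a fixed bound $B\ge2$ on squared feature norms, and confidence $4/5$, the optimal slack is of order

$$\varepsilon+\min\Big\{\sqrt{\varepsilon/D},\ D\varepsilon/r\Big\}.$$

Thus, for a fixed class, one extra feature changes the worst-case rate from $n^{-1/2}$ to $n^{-1}$. The upper bound needs no assumption on the distribution, although the algorithm searches the whole class. The lower bound holds even with unlimited single-view data. Linear combinations of existing features cannot beat $n^{-2/3}$, and the rate $n^{-1/2}$ returns when the cluster assignment terms are added to the loss.

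## 1. Introduction

Multi-view datasets often contain instances for which some views were never recorded. Imputing these views enlarges the training set, but wrong imputations can damage the model. Tang & Liu (2022) address this risk with Deep Safe Incomplete Multi-View Clustering (DSIMVC). Their method learns features with a spectral contrastive loss, imputes from neighbors in feature space, and reweights the imputed samples. Their Theorem 3.4 states that the resulting risk exceeds that of complete-data training by at most $O(n^{-1/2})$.

Returning the complete-data model meets such a guarantee trivially. A useful safe learner should also keep whatever imputation could have gained. Both models lie in the same encoder class, so we require the learner to be no worse than any member of that class, up to a slack. This raises two questions: (i) can incomplete data reduce the worst-case slack below $n^{-1/2}$, and (ii) if not, what can?

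We answer both for the feature loss, with finite classes of bounded encoders. Single-view samples do not change the optimal order of the slack, however many are available. The output dimension does. With the dimension $D\ge2$ of the class, the optimal rate in $n$ is $n^{-1/2}$. With dimension $D+1$, it is $n^{-1}$. When the class size bound is at least $D$, our bounds match up to constants in the sample size, the class size, $D$, and the number of extra features.

The main difficulty is that the loss has its curvature under the product of the view distributions, while its noise depends on their joint distribution. The ratio of these two measures can be arbitrarily large. We show that when the difference of two encoders has large variance and little curvature, its *square* is a descent direction. Grothendieck's inequality then turns this direction into a few bounded features.

## 2. Related Work

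This section reviews safe learning, aggregation, and low-rank methods.

**Safe learning and the spectral contrastive loss.** Safety against a baseline has been studied in semi-supervised learning (Guo et al., 2020) and multi-view clustering (Tao et al., 2018; Tang & Liu, 2022). HaoChen et al. (2021) introduce the spectral contrastive loss and bound its excess risk by Rademacher complexity, which gives the rate $n^{-1/2}$. These analyses of the loss keep the output inside the encoder class.

**Aggregation.** Competing with the best of $M$ models is known as model selection aggregation (Tsybakov, 2003). For bounded regression, selecting one model costs $\sqrt{(\log M)/n}$ (Juditsky et al., 2008), while mixing models costs $(\log M)/n$ (Audibert, 2007; Lecué & Mendelson, 2009). The closest results concern $L^2$ density estimation. Bellec (2017) obtains the fast rate with a factor depending on the supremum of the true density, and Birgé (2014) studies the difficulties caused by unbounded densities. Our screening step is that of Lecué & Mendelson (2009). Our work differs in two respects. First, it needs no bound on the density ratio, and we prove that mixing then fails to attain the fast rate. Second, it gives the optimal rate for every output dimension from $D$ upward. To our knowledge, neither result was known.

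**Low-rank methods.** Allowing a larger rank than the comparator is a familiar device in optimization (Shalev-Shwartz et al., 2011; Liu & Barber, 2020). Srebro & Shraibman (2005) use Grothendieck's inequality to analyze bounded factorizations. We use its rounding form (Krivine, 1979; Alon & Naor, 2006) together with Maurey's sampling argument (Pisier, 1981).

## 3. Methodology

We first fix the notation, then describe the algorithm, and finally state the upper and lower bounds.

### 3.1. Notation and Definition

We observe $n\ge2$ i.i.d. complete samples $\mathbf x=(\mathbf x^1,\dots,\mathbf x^m)$ with $m\ge2$ views. Put $N=\binom m2$. An *encoder* $f=(f^1,\dots,f^m)$ maps all views into a common Euclidean space. A *kernel* is a family $k=(k_{pq})_{p<q}$ of real functions of two views, and operations on kernels are entrywise. The kernel $k_f$ of an encoder has entries $\langle f^p(\mathbf x^p),f^q(\mathbf x^q)\rangle$.

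With $\tilde{\mathbf x}$ an independent copy of $\mathbf x$, define

$$Pk=\frac1N\sum_{p<q}\mathbb E\,k_{pq}(\mathbf x^p,\mathbf x^q),\qquad Qk=\frac1N\sum_{p<q}\mathbb E\,k_{pq}(\mathbf x^p,\tilde{\mathbf x}^q),$$

$$\mathcal L(k)=-2Pk+Qk^2,\qquad \|k\|^2=Pk^2+Qk^2 .$$

We write $\mathcal L(f)$ for $\mathcal L(k_f)$. The empirical versions $\widehat P$ and $\widehat Q$ average over samples and over ordered pairs of distinct samples. They define $\widehat{\mathcal L}$ and $\|\cdot\|_n$. The feature loss $\mathcal L_F$ of DSIMVC is $N\widehat{\mathcal L}$.

The class $\mathcal F$ contains at most $M\ge2$ encoders of dimension $D$, with $|f^p(\mathbf x^p)|^2\le B$ everywhere and $B\ge1$. Positive constants, written $C,c$ with or without subscripts, depend only on $B$ and $m$. Every dependence on $D$ below is therefore at a fixed Euclidean norm bound. For an integer $r\ge0$, let

$$\rho(\varepsilon)=\varepsilon+\min\big\{\sqrt{\varepsilon/D},\ D\varepsilon/r\big\},$$

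where $D\varepsilon/0=\infty$.

**Definition 3.1 (Safety against a class).** A learner is safe against $\mathcal F$ with slack $\eta$ and confidence $1-\delta$ if, for every distribution, its output $g$ satisfies $\mathcal L(g)\le\min_{f\in\mathcal F}\mathcal L(f)+\eta$ with probability at least $1-\delta$.

This compares the learner with the complete-data model and with every model in $\mathcal F$ that imputation and reweighting could produce.

### 3.2. Safe Learning with Extra Features

Fix $\delta\in(0,1/2]$, and put $\varepsilon=\log(M/\delta)/n$ and $\rho=\rho(\varepsilon)$. The algorithm finds the empirical minimizer and the most distant encoder that the data cannot rule out. If the two are close, the minimizer is good enough. Otherwise their difference is used to improve on it.

**The descent direction.** For $f,f'\in\mathcal F$, write $k=k_f$ and $\Delta=k_{f'}-k$, and set

$$h=\Delta+\frac{\Delta^2}{4B}. \tag{1}$$

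The first term exploits curvature under $Q$. The second exploits variance under $P$.

**Rounding.** A function of two views has *size at most $S$* if it equals $\langle a(x),b(y)\rangle$ for finite-dimensional maps with $\sup|a|\cdot\sup|b|\le S$. Size bounds add under sums and multiply under products. We use the following form of Grothendieck's inequality (Krivine, 1979; Alon & Naor, 2006). For such a function there are jointly random sign functions $U,V$ with

$$\langle a(x),b(y)\rangle=\mathbb E\big[\kappa S\,U(x)V(y)\big]\quad\text{for all }x,y,\qquad \kappa=\frac{\pi}{2\log(1+\sqrt2)}<2 .$$

The usual statement is for unit vectors, and padding with two orthogonal coordinates reduces to it. We call $\kappa S\,UV$ a *rounding* of the function. It is realized by one feature coordinate that vanishes in all other views.

We now define a random correction $\varphi$, using a small constant $t\in(0,1]$.

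**Replacing features.** This proposal is used when $\sqrt{\varepsilon/D}\le D\varepsilon/r$. Each entry of $k+th$ has size at most $4B$. Choose a uniform pair $p<q$, and form the kernel that equals $N$ times a rounding of $(k+th)_{pq}$ on that pair and zero elsewhere. Let $k+\varphi$ be the average of $D$ independent such kernels. It is the kernel of an encoder of dimension $D$.

**Appending features.** This proposal is used otherwise, so $r\ge1$. For each $p<q$, write $\Delta_{pq}=\langle a,b\rangle$ with $a=(f'^p,f^p)$ and $b=(f'^q,-f^q)$. Let $e_1,\dots,e_{2D}$ be an orthonormal eigenbasis of the empirical second moment matrix of $a$ on the first half of the sample.

Each product $\langle a,e_i\rangle\langle b,e_i\rangle$ defines a kernel supported on the pair $(p,q)$. List all $2DN$ of these kernels as $R_j$. Then

$$\sum_jR_j=\Delta,\qquad \sum_j|R_j|\le2B .$$

Put $\ell=\lceil2DN/r\rceil$, pad the list with zeros, and split it into $r$ groups of length $\ell$. Form a set $I$ by drawing one uniform index from each group independently. With $\beta=1/(80B^2)$, the function $1+\Delta/(4B)+\beta R_j$ has size at most $2$ on the pair of $R_j$. Let the $Z_j$ be independent roundings of these functions, and set

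$$\varphi=t\sum_{j\in I}R_jZ_j .$$

Each summand has rank one, so $k+\varphi$ is the kernel of $f$ with $r$ coordinates appended.

For both proposals, $|\varphi|\le C$ and the resulting features have squared norm at most $C$.

**Selection.** The routine $\mathrm{Improve}(f,f')$ draws $n^2$ independent proposals $\varphi_i$. It returns the encoder whose kernel $k+\varphi_i$ minimizes

$$\widehat{\mathcal L}(k+\varphi_i)+\|\varphi_i\|_n^2+C_2\frac{\log i}{n}, \tag{2}$$

where the empirical quantities use the second half of the sample.

> **Algorithm 1. Safe learning with $r$ extra features**
>
> **Input:** $n$ complete samples, the class $\mathcal F$, $r$, and $\delta$.
>
> 1. Let $\hat f$ minimize $\widehat{\mathcal L}$ over $\mathcal F$ on all $n$ samples.
> 2. For $f\in\mathcal F$, put $d(f)=\|k_f-k_{\hat f}\|_n+\sqrt\varepsilon$.
> 3. Let $f'$ maximize $d(f)$ subject to $\widehat{\mathcal L}(f)\le\widehat{\mathcal L}(\hat f)+C_1d(f)\sqrt\varepsilon$.
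> 4. If $d(f')\le A\rho/\sqrt\varepsilon$, return $\hat f$. Otherwise return $\mathrm{Improve}(\hat f,f')$.

The constants $t,A,C_1,C_2$ depend only on $B$ and $m$, and are fixed in the proof.

### 3.3. Theoretical Analysis

All proofs are in the appendix. We begin with the guarantee for Algorithm 1.

**Theorem 3.2.** *Suppose $M\ge D$. Algorithm 1 returns an encoder $g$ of dimension at most $D+r$ whose features have squared norm at most $C$. For every distribution, with probability at least $1-\delta$,*

$$\mathcal L(g)\le\min_{f\in\mathcal F}\mathcal L(f)+C\rho\Big(\frac{\log(M/\delta)}{n}\Big)\qquad\text{and}\qquad\mathcal L(g)\le\mathcal L(\hat f).$$

With $r=1$ the slack is $O(D\varepsilon)$. For $\varepsilon\le1$ it is also $O(\varepsilon^{2/3})$ uniformly in $D\le M$, because $\min\{u,v\}\le u^{2/3}v^{1/3}$. With $r=D$ it is $O(\varepsilon)$. The next theorem shows that the function $\rho$ cannot be improved.

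**Theorem 3.3.** *Let $B,D,M\ge2$, $r\ge0$, and $\varepsilon_0=\min\{1,(\log M)/n\}$. There are a class $\mathcal F$ and a family of distributions with identical single-view marginals such that the following holds. For every learner that outputs an encoder $g$ of dimension at most $D+r$, some distribution in the family gives*

$$\mathcal L(g)\ge\min_{f\in\mathcal F}\mathcal L(f)+c\,\rho(\varepsilon_0)$$

*with probability at least $1-M^{-3/8}>1/5$. The learner may be randomized, may know the marginals, and may use features of any norm.*

For $B\ge2$, $M\ge D\ge2$ and $\log M\le n$, the optimal slack at confidence $4/5$ is therefore $\Theta(\rho((\log M)/n))$. With two views, every incomplete sample is a draw from a known marginal. The lower bound then covers every imputation method and any amount of incomplete data.

Finally, we show what is lost under three natural changes to the problem.

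**Theorem 3.4.** *Let $m=2$ and $B,D,M\ge2$. In each setting below there is a class such that every learner has at least the stated excess risk, with probability greater than $1/5$, under some distribution. The marginals may be known.*

1. *If the output must belong to $\mathcal F$, the excess risk is at least $\sqrt{\varepsilon_0/8}$.*
2. *If the output features of each view must be linear functions of the features that members of $\mathcal F$ assign to that view, the excess risk is at least $n^{-2/3}/4$, in any output dimension.*
3. *If the risk also includes the two assignment terms of DSIMVC with two clusters, as normalized in Appendix A.3 of Tang & Liu (2022), the excess risk is at least $\sqrt{\varepsilon_0/512}$, in any output dimension.*

Part 1 is the known weakness of model selection, adapted to this loss. It applies to DSIMVC under any weighting function. It also shows that some dependence on the class is necessary. Lemma A.1 of Tang & Liu (2022) states a uniform deviation bound with no such dependence. That bound would give empirical minimization a slack $O(n^{-1/2})$ for all $M$, contradicting Part 1 with $D=2$ and $M=\lceil e^n\rceil$. The gap in its proof is the use of the Khintchine–Kahane inequality under a supremum.

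Part 2 covers all mixtures of kernels, and shows that a nonlinear term such as the one in (1) is needed. Part 3 shows that the fast rate belongs to the feature loss and does not extend to the full clustering objective.

## 4. Conclusion

We have determined the optimal slack of safe spectral contrastive learning for finite classes of bounded encoders with $M\ge D\ge2$. Single-view data leave its order unchanged, while one extra nonlinear feature improves the rate from $n^{-1/2}$ to $n^{-1}$. The results are statistical: the screening step searches the whole class, and we report no experiments. An efficient screening step for neural networks, and the sharp dependence on $B$ and $m$, remain open.

## A. Proofs

### A.1. Proof of Theorem 3.2

Note that $n\varepsilon\ge\log4>1$. We use two standard inequalities.

**Bernstein's inequality.** If $|\psi|\le C_0$ and $u\ge1$, then with probability at least $1-4e^{-u}$,

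$$|(\widehat P-P)\psi|+|(\widehat Q-Q)\psi|\le C\big(\|\psi\|\sqrt{u/n}+u/n\big). \tag{3}$$

For $\widehat Q$, this follows from the representation of a U-statistic as an average of means of $\lfloor n/2\rfloor$ independent terms (Hoeffding, 1963). The same bound holds on half of the sample.

**Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Consider $n'$ i.i.d. positive semidefinite matrices of order $d$, with mean $I$ and norm at most $R$. Their average has all eigenvalues in $[1/2,2]$ except with probability at most $2d\,e^{-n'/(8R)}$.

For $k=k_f$ with $f\in\mathcal F$, define

$$\Lambda(\varphi)=-2P\varphi+2Q(k\varphi),\qquad \Gamma(\varphi)=-\Lambda(\varphi)-3\|\varphi\|^2 .$$

Then $\mathcal L(k+\varphi)=\mathcal L(k)+\Lambda(\varphi)+Q\varphi^2$. Since $|k|\le B$,

$$\Lambda(\psi)\le-2P\psi+2B\,Q\psi\qquad\text{whenever }\psi\ge0 . \tag{4}$$

The first lemma turns an average gain into a gain with high probability.

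**Lemma A.1.** *Let the proposals be i.i.d. copies of a random kernel $\varphi$ with $|\varphi|\le C_0$, independent of the second half of the sample. There are constants $C_2,C_3$ such that, if $\gamma:=\mathbb E\,\Gamma(\varphi)\ge C_3\varepsilon$, the minimizer $\hat\imath$ of (2) satisfies*

$$\mathcal L(k+\varphi_{\hat\imath})\le\mathcal L(k)-\gamma/4$$

*with probability at least $1-\delta/(4M^2)$.*

*Proof.* Put

$$H(\varphi)=\mathcal L(k+\varphi)-\mathcal L(k)+\|\varphi\|^2=P(\varphi^2-2\varphi)+Q(2k\varphi+2\varphi^2).$$

Both integrands are bounded in absolute value by $C|\varphi|$. Apply (3) to the $i$-th proposal with $u=C(n\varepsilon+\log i)$, and sum the failure probabilities. Except with probability $\delta/(8M^2)$,

$$|\widehat H(\varphi_i)-H(\varphi_i)|\le\|\varphi_i\|^2+C_2\Big(\varepsilon+\frac{\log i}{n}\Big)\quad\text{for all }i .$$

Using this bound at $\hat\imath$ and at $i$, together with the minimality of $\hat\imath$, gives

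$$\mathcal L(k+\varphi_{\hat\imath})-\mathcal L(k)\le-\Gamma(\varphi_i)+2C_2\Big(\varepsilon+\frac{\log i}{n}\Big)\quad\text{for all }i . \tag{5}$$

It remains to find a good index. Pointwise,

$$\Gamma\le\frac\gamma2+\sum_{j\ge0}2^{j-1}\gamma\,\mathbf 1\{\Gamma>2^{j-1}\gamma\}.$$

Hence some $j\ge0$ has $\Pr(\Gamma>2^{j-1}\gamma)\ge4^{-j}/2$, since otherwise $\mathbb E\,\Gamma<\gamma$. Except with probability $\delta/(8M^2)$, one of the first $i_0=\lceil C4^jn\varepsilon\rceil$ proposals therefore has $\Gamma>2^{j-1}\gamma$.

Since $\Gamma\le C$, we have $2^j\le C/(C_3\varepsilon)$. Thus $i_0\le n^2$ when $C_3$ is large. Also $\log i_0\le C(j+1)n\varepsilon$, so for this proposal the last term of (5) is at most $C(j+1)\varepsilon$. For large $C_3$ this is at most $2^{j-2}\gamma$. The right side of (5) is then at most $-2^{j-2}\gamma\le-\gamma/4$. ∎

The second lemma shows that two distant encoders of similar risk yield an improvement.

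**Lemma A.2.** *There are constants $A_0,c_0$ with the following property. Fix $f,f'\in\mathcal F$, put $\Delta=k_{f'}-k_f$, and suppose*

$$\|\Delta\|\ge A_0\rho/\sqrt\varepsilon,\qquad \mathcal L(f')-\mathcal L(f)\le\|\Delta\|^2/(4B).$$

*With probability at least $1-\delta/(2M^2)$, the output $g$ of $\mathrm{Improve}(f,f')$ satisfies*

$$\mathcal L(g)\le\mathcal L(f)-c_0\|\Delta\|^2\varepsilon/\rho .$$

*Proof.* We choose $t$ small first and $A_0$ large afterwards. We have $\Lambda(\Delta)=\mathcal L(f')-\mathcal L(f)-Q\Delta^2$. Applying (4) to $\Delta^2$ and using $B\ge1$ gives

$$\Lambda(h)\le\frac{\|\Delta\|^2}{4B}-\frac{Q\Delta^2}{2}-\frac{P\Delta^2}{2B}\le-\frac{\|\Delta\|^2}{4B}. \tag{6}$$

Moreover $|h|\le\frac32|\Delta|$, because $|\Delta|\le2B$.

*Replacing features.* Pointwise, $\mathbb E\varphi=th$ and $\operatorname{Var}\varphi\le C/D$. In this case $\rho/\sqrt\varepsilon\ge D^{-1/2}$, so $1/D\le\|\Delta\|^2/A_0^2$. By (6),

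$$\mathbb E\,\Gamma(\varphi)\ge\Big(\frac{t}{4B}-7t^2-\frac{C}{A_0^2}\Big)\|\Delta\|^2\ge c\|\Delta\|^2\ge c\|\Delta\|^2\frac{\varepsilon}{\rho}.$$

*Appending features.* Put $W=\sum_jR_j^2$, so that $0\le W\le4B^2$. We first bound $QW$.

Fix a pair of views. Let $\Sigma$ and $\Sigma'$ be the second moment matrices of $a$ and $b$, and let $\widehat\Sigma$ be the estimate of $\Sigma$ from the first half. Put $\lambda=C_4\varepsilon$. The hypothesis gives $\varepsilon\le\|\Delta\|^2/A_0^2\le8B^2/A_0^2$, so $\lambda\le1$ when $A_0$ is large.

The matrices $(\Sigma+\lambda I)^{-1/2}(aa^\top+\lambda I)(\Sigma+\lambda I)^{-1/2}$ have mean $I$ and norm at most $3B/\lambda$. Since $D\le M$, the matrix Chernoff inequality with $C_4$ large shows that, except with probability $\delta/(4M^2)$,

$$\tfrac12(\Sigma+\lambda I)\preceq\widehat\Sigma+\lambda I\preceq2(\Sigma+\lambda I)$$

for all pairs of views. Condition on a first half for which this holds. Because the $e_i$ diagonalize $\widehat\Sigma$,

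$$\sum_i(e_i^\top\Sigma e_i)(e_i^\top\Sigma'e_i)\le2\operatorname{tr}\big((\widehat\Sigma+\lambda I)\Sigma'\big)\le4\operatorname{tr}(\Sigma\Sigma')+8B\lambda .$$

The left side is the mean of $W_{pq}$ under independent views, and $\operatorname{tr}(\Sigma\Sigma')$ is the mean of $\Delta_{pq}^2$. Averaging over pairs, for large $A_0$,

$$QW\le4Q\Delta^2+8B\lambda\le5\|\Delta\|^2 . \tag{7}$$

Put $v=\|\Delta\|^2+PW$. By (4), (6), (7) and the choice of $\beta$,

$$\Lambda(h+\beta W)\le-\frac{\|\Delta\|^2}{8B}-2\beta PW\le-2\beta v .$$

The groups are sampled independently and $|Z_j|\le4$. Hence, pointwise,

$$\mathbb E\varphi=\frac t\ell(h+\beta W),\qquad \operatorname{Var}\varphi\le\frac{16t^2}{\ell}W .$$

With (7) and $W^2\le4B^2W$, this gives $\mathbb E\|\varphi\|^2\le Ct^2v/\ell$. In the present case $\rho/\varepsilon=1+D/r$, so $\ell\le2N\rho/\varepsilon$. For small $t$,

$$\mathbb E\,\Gamma(\varphi)\ge(2\beta t-Ct^2)\frac v\ell\ge c\|\Delta\|^2\frac{\varepsilon}{\rho}.$$

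In both cases $\mathbb E\,\Gamma(\varphi)\ge c\|\Delta\|^2\varepsilon/\rho\ge cA_0^2\rho\ge C_3\varepsilon$ for large $A_0$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.2.* The dimension and norm bounds hold by construction. For $f,f'\in\mathcal F$, the kernels $\Delta$, $\Delta^2$ and $k_{f'}^2-k_f^2$ are bounded in absolute value by $C|\Delta|$. By (3) and a union bound, with probability at least $1-\delta/2$, every pair satisfies

$$\big|\|\Delta\|_n-\|\Delta\|\big|\le C\sqrt\varepsilon,\qquad \big|(\widehat{\mathcal L}-\mathcal L)(f')-(\widehat{\mathcal L}-\mathcal L)(f)\big|\le C_1\big(\|\Delta\|_n+\sqrt\varepsilon\big)\sqrt\varepsilon . \tag{8}$$

This fixes $C_1$. For the analysis, run $\mathrm{Improve}$ on every ordered pair. With probability at least $1-\delta/2$, the conclusion of Lemma A.2 holds for all pairs that meet its hypotheses. We work on the intersection of these two events.

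Let $f^*$ minimize $\mathcal L$ over $\mathcal F$. Let $f'$ be the encoder chosen in Step 3, and put $d=d(f')$. By (8), $f^*$ is feasible in Step 3, so $d(f^*)\le d$. Applying (8) again,

$$\mathcal L(\hat f)\le\mathcal L(f^*)+C_1d\sqrt\varepsilon,\qquad \mathcal L(f')\le\mathcal L(\hat f)+2C_1d\sqrt\varepsilon . \tag{9}$$

If $d\le A\rho/\sqrt\varepsilon$, the output is $\hat f$, and (9) gives slack $C_1A\rho$.

Otherwise $d>A\rho/\sqrt\varepsilon\ge A\sqrt\varepsilon$. For large $A$, (8) gives $\|k_{f'}-k_{\hat f}\|\ge d/2$, and (9) shows that $(\hat f,f')$ meets the hypotheses of Lemma A.2. Therefore

$$\mathcal L(g)\le\mathcal L(\hat f)-\frac{c_0d^2\varepsilon}{4\rho}\le\mathcal L(f^*)+\Big(C_1-\frac{c_0A}{4}\Big)d\sqrt\varepsilon\le\mathcal L(f^*).$$

Both claims hold in both cases. ∎

### A.2. Proof of Theorem 3.3

We use a standard testing bound.

**Lemma A.3.** *Let $\mu_0,\mu_1,\dots,\mu_M$ satisfy $\chi^2(\mu_\theta\|\mu_0)\le(\log M)/(4n)$ for $\theta\ge1$. Let $E_1,\dots,E_M$ be disjoint sets of outputs. For every learner there is a $\theta$ such that, on $n$ samples from $\mu_\theta$, its output lies in $E_\theta$ with probability at most $M^{-3/8}$.*

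*Proof.* Let $p_\theta$ be this probability, and let $q_\theta$ be the probability of $E_\theta$ under $\mu_0$. The likelihood ratio of the sample has second moment $(1+\chi^2)^n\le M^{1/4}$. By Cauchy–Schwarz, $p_\theta\le M^{1/8}\sqrt{q_\theta}$. Since $\sum_\theta q_\theta\le1$, the average of the $p_\theta$ is at most $M^{-3/8}$. ∎

*Proof of Theorem 3.3.* First let $m=2$. Take an integer $1\le s\le D-1$, put $\tau=\sqrt{\varepsilon_0/(8s)}$, and take $\sigma\ge0$. We require $s\sigma\le1/2$ and $s\tau\le1/2$.

*The distributions.* Both views take values in a Boolean cube $\Omega$ with more than $sM$ points. Choose distinct nonconstant parity functions $u_{\theta,i}:\Omega\to\{\pm1\}$ for $\theta\le M$ and $i\le s$. They are orthonormal and centered under the uniform law. Let $\mu_0$ and $\mu_\theta$ have the following densities with respect to the uniform law on $\Omega^2$:

$$w_0(x,y)=1-\sigma+\sigma|\Omega|\,\mathbf 1\{x=y\},\qquad w_\theta(x,y)=w_0(x,y)+\tau\sum_{i=1}^su_{\theta,i}(x)u_{\theta,i}(y).$$

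These densities are nonnegative and have uniform marginals. Since $w_0\ge1/2$, we have $\chi^2(\mu_\theta\|\mu_0)\le2s\tau^2=\varepsilon_0/4$. Hence Lemma A.3 applies.

*The class.* In both views, let

$$f_\theta=\big(1,\sqrt{\sigma+\tau}\,u_{\theta,1},\dots,\sqrt{\sigma+\tau}\,u_{\theta,s},0,\dots,0\big)\in\mathbb R^D .$$

Its squared norm is at most $2$. Writing $\mathcal L_\theta$ for the risk under $\mu_\theta$, we have $\mathcal L_\theta(f_\theta)=-1-s(\sigma+\tau)^2$.

*No output is good for two distributions.* Let $\theta\ne\theta'$ and $\bar w=(w_\theta+w_{\theta'})/2$. With $L^2$ norms taken under the uniform law,

$$\tfrac12\big(\mathcal L_\theta(g)+\mathcal L_{\theta'}(g)\big)=\|k_g-\bar w\|_{L^2}^2-\|\bar w\|_{L^2}^2 .$$

The operator with kernel $\bar w$ has eigenvalue $1$ on constants, eigenvalue $\sigma+\tau/2$ on $2s$ parities, and eigenvalue $\sigma$ on the others. The kernel $k_g$ has rank at most $1+s+r'$, where $r'=D+r-1-s$. By the Eckart–Young theorem, the last display is at least

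$$-1-(s+r')\sigma^2-\min\{s+r',2s\}\,(\sigma\tau+\tau^2/4).$$

Thus the average of the two excess risks is at least

$$\eta=(s-r')\sigma\tau+\frac{s\tau^2}{2}-r'\sigma^2 .$$

The sets $E_\theta=\{g:\mathcal L_\theta(g)<\mathcal L_\theta(f_\theta)+\eta\}$ are therefore disjoint. By Lemma A.3, under some $\mu_\theta$ the excess risk is at least $\eta$ with probability at least $1-M^{-3/8}$.

*Choice of parameters.* Taking $s=1$ and $\sigma=0$ gives $\eta=\varepsilon_0/16$. This suffices if $r>(D-1)/2$ or $(D-1)\varepsilon_0>2$, because then $\rho(\varepsilon_0)\le5\varepsilon_0$.

Otherwise we may also take $s=D-1$ and $\sigma=\min\{1/(2s),\,s\tau/(4r)\}$. Then $r'=r\le s/2$ and $s\tau=\sqrt{s\varepsilon_0/8}\le1/2$, and

$$\eta\ge\frac{s\sigma\tau}{4}=\min\Big\{\frac\tau8,\frac{s^2\tau^2}{16r}\Big\}\ge\frac1{256}\min\Big\{\sqrt{\frac{\varepsilon_0}{D}},\frac{D\varepsilon_0}{r}\Big\}.$$

The better of the two choices gives $\eta\ge c\rho(\varepsilon_0)$.

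For $m>2$, make the other views constant and encode them by $(1,0,\dots,0)$. On every new pair the views are independent, and $f_\theta$ has kernel $1$, which is optimal for that pair. The bound follows with $\eta/N$ in place of $\eta$. ∎

### A.3. Proof of Theorem 3.4

*Part 1.* Use the construction of Section A.2 with $s=1$ and $\sigma=1/2$. For $\theta'\ne\theta$,

$$\mathcal L_\theta(f_{\theta'})-\mathcal L_\theta(f_\theta)=2\tau(\sigma+\tau)\ge\tau=\sqrt{\varepsilon_0/8}.$$

Apply Lemma A.3 with $E_\theta=\{f_\theta\}$.

*Part 2.* Let $\alpha^3=(\log2)/(4n)$, and let the views $x,y$ take values in $\{-1,0,1\}$. With probability $1-\alpha$ both are zero. Otherwise both are uniform signs, with correlation $\pm\alpha$ under $\mu_\pm$ and correlation $0$ under $\mu_0$. The marginals agree, and $\chi^2(\mu_\pm\|\mu_0)=\alpha^3$.

Let $f_\pm$ have features $(1,x)$ and $(1,\pm y)$. Every permitted output has kernel $z_0+z_1x+z_2y+zxy$. Its risk under $\mu_\pm$ exceeds that of $f_\pm$ by

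$$(z_0-1)^2+\alpha(z_1^2+z_2^2)+\alpha^2(z\mp1)^2 .$$

This cannot be smaller than $\alpha^2$ for both signs. Apply Lemma A.3 with two hypotheses, and note that $\alpha^2>n^{-2/3}/4$.

*Part 3.* Write the assignment probabilities of the two views as $(1\pm a(x))/2$ and $(1\pm b(y))/2$, with $|a|,|b|\le1$. With $\mathrm{Ent}$ the binary entropy, the two assignment terms sum to

$$-\frac{\mathbb Ea^2+\mathbb Eab}{4}-\mathrm{Ent}\Big(\frac{1+\mathbb Ea}{2}\Big)-\mathrm{Ent}\Big(\frac{1+\mathbb Eb}{2}\Big).$$

Use the construction of Section A.2 with $s=1$ and $\sigma=0$. Write $u_\theta=u_{\theta,1}$, and give $f_\theta$ the assignments $a=b=u_\theta$. The kernel of $f_\theta$ equals $w_\theta$, so it minimizes the feature loss over all encoders.

Under $\mu_\theta$, we have $\mathbb Eab=\mathbb Ea\,\mathbb Eb+\tau\langle a,u_\theta\rangle\langle b,u_\theta\rangle$. Also $\mathrm{Ent}((1+z)/2)\le\log2-z^2/2$. Hence the total risk of any output exceeds that of $f_\theta$ by at least

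$$\frac\tau4\big(1-\langle a,u_\theta\rangle\langle b,u_\theta\rangle\big).$$

By the Cauchy–Schwarz and Bessel inequalities, $\sum_\theta|\langle a,u_\theta\rangle\langle b,u_\theta\rangle|\le1$. So the excess risk is below $\tau/8=\sqrt{\varepsilon_0/512}$ for at most one $\theta$. Lemma A.3 completes the proof. ∎
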